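\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\type}{\mathrm{type}}

\begin{document}
\title{Optimal Quantum Recommendations from Sparse Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the recommendation model of Kerenidis and Prakash, an $m\times n$ preference matrix is close to rank $k$ and each entry is observed with probability $p$. Their running time theorem requires $p$ to be a constant. For smaller $p$, at fixed accuracy and up to logarithmic factors, their algorithm takes time $\sqrt{k}/p^{3/2}$, and later techniques give $\sqrt{k}/p$.

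We give a quantum algorithm that uses the same data structure and recommends a good product, not yet observed for the user, in time $\sqrt{k/p}\,\polylog(mn)$. We prove that this is optimal in both $k$ and $p$. We then show that if the transposed matrix is also stored, the time falls to $p^{-1/3}\poly(k,\log mn)$, and that the exponent $1/3$ is optimal. For dense $n\times n$ matrices of constant rank, this second algorithm needs about $n^{1+\beta}$ observations for any fixed $\beta>0$, where the original running time theorem needs $\Omega(n^2)$. Neither algorithm uses preprocessing.
\end{abstract}

\section{Introduction}

A recommendation system knows a few of the products that each user likes and has to name further ones. Kerenidis and Prakash \cite{KP} describe the preferences by a hidden matrix $T\in\{0,1\}^{m\times n}$ with $\norm{T-T_k}_F\le\epsilon\norm{T}_F$, where $T_k$ is the best rank-$k$ approximation. Each entry is observed independently with probability $p$, and the observations are kept in binary trees, one for each user. Their main theorem says that a quantum algorithm serves most users in time $\poly(k)\polylog(mn)$, with probability $O(\epsilon^2)$ of a bad recommendation.

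We first explain the role of $p$ in this theorem and fix the task and the resources. Section \ref{results} states our results and section \ref{related} places them among earlier ones.

\paragraph*{The sampling rate.}
The theorem of \cite{KP} takes $p$ to be a constant. Tang \cite{T} keeps this assumption in her classical algorithm and singles it out as impractical. The quantum algorithm pays for a small $p$ twice. It filters singular values at relative scale $\epsilon\sqrt{p/k}$, which takes time $\sqrt{k/p}/\epsilon$. Moreover, an observed row is mostly sampling noise, and passes the filter with probability only about $p$. The total is $\sqrt k/(\epsilon p^{3/2})$ up to logarithms. Amplitude amplification, which is suggested in \cite{KP} and can be carried out with the tools of \cite{CGJ,GSLW}, gives $\sqrt k/(\epsilon p)$. We know of no better bound.

\paragraph*{New recommendations.}
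Returning a product that the user is already known to like is trivial. We therefore count a recommendation as a success only if it is both good and unobserved.

\paragraph*{Computational resources.}
As in \cite{KP}, an arriving entry is only inserted into trees, and all other work is charged to a single request. Our lower bounds concern this setting. They do not apply to a system that computes a factorization in advance.

\subsection{Our results}\label{results}

Let $W=\norm T_F^2$ be the number of ones in $T$.

\paragraph*{An optimal algorithm for the original data structure.}
Suppose $p^2W\ge Ck(m+n)/\epsilon^4$ for a large constant $C$. Theorem \ref{main1} gives a good new product in time
\[
O\big(\epsilon^{-1}\sqrt{k/p}\;\polylog(mn)\big),
\]
with failure probability at most $3\epsilon^2$ on average over the user and the observations. For comparison, the correctness analysis of \cite{KP} asks for $p^2W=\Omega(k\max(m,n)/\epsilon^6)$, and its error bound exceeds $81\epsilon^2$. Theorem \ref{lower1} shows that every quantum algorithm needs $\Omega(\sqrt{k/p}/\log(mn))$ queries, even if $T$ has rank at most $k$.

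The algorithm does not start from the noisy row of the user. It starts from the vector of overlaps between that row and all the other rows, which is much less noisy. We prepare this vector in time about $p^{-1/2}$, and recover the row from it by a ridge regression whose cost does not multiply the two factors of $p^{-1/2}$.

\paragraph*{A cube-root algorithm from rows and columns.}
Now store the transpose in a second copy of the data structure, which only doubles the memory and the insertion time. Fix any $\beta>0$. Theorem \ref{main2} achieves the same failure probability in time
\[
p^{-1/3}\,\poly(k,1/\epsilon,\log mn),
\]
provided that $pW/(m+n)\ge p^{-\beta}\poly(k,1/\epsilon,\log mn)$. The polynomials depend on $\beta$. This covers rates at which two typical users have no observed product in common. We assume nothing about incoherence, spectral gaps, or the row and column sums of $T$. Theorem \ref{lower2} shows that $1/3$ cannot be replaced by a smaller constant in this statement.

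\subsection{Comparisons with related work}\label{related}

Work following \cite{KP} has mostly studied the task of sampling from a transformation of a given matrix. Classical algorithms appear in \cite{T,CGLLTW,BT} and lower bounds in \cite{MS,CHKO}. In particular, Chakrabarti, Herman, Kim and Ozgul \cite{CHKO} show that a linear quantum dependence and a quartic classical dependence on the normalized Frobenius norm are optimal. Those lower bounds prescribe the output distribution. Ours allow any good new product as the output, and the input has to be a random subsample of a Boolean matrix. The classical bound of \cite{BT} grows at least as $p^{-2}$ on subsample matrices. Matrix completion tolerates very low sampling rates \cite{KMO,BCSY}, but those algorithms process the whole input.

Our first algorithm borrows two ideas. Amplifying the two factors of an overlap separately is due to Low and Chuang \cite{LC}. Alternating filters with amplification is the idea of variable time amplitude amplification \cite{Amb}. It was applied to ridge regression in \cite{CMP}, and Low and Su \cite{LS} use a fixed schedule to save state preparations. Lemma \ref{ridge} is a version of this technique suited to our promise. What we add is that subsampling makes both factors of the overlap small, except where the error can be charged to the sampling noise.

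Our second algorithm counts long paths in the graph of observations. Distant neighborhoods are used for matrix estimation in \cite{BCSY}, and collisions of walks give classical square-root time oracles for well-clustered graphs of bounded degree \cite{GKLMS,KKW}. The split of the search into one third and two thirds comes from \cite{BHT}. The final sampling step follows \cite{FKV,T,CGLLTW}. Our new step is to confine the paths to about $1/p$ vertices per layer, selected through the existing trees.

The first lower bound uses the hybrid method \cite{BBBV}. The second uses the polynomial method, with the number of components of a random graph as the variable, an idea of Ambainis, Childs and Liu \cite{ACL}. Kayal, Sen and Szab\'o \cite{KSS} recently proved cube-root lower bounds for testing expansion and bipartiteness. Our task and oracle differ from theirs, and we give a separate proof.

Sections 2 and 3 contain the preliminaries and the model. Section 4 builds two quantum procedures, which section 5 combines into the first algorithm. Section 6 presents the second algorithm and section 7 the lower bounds.

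\section{Preliminaries}

\subsection{Linear algebra}

We write $X_i$ for the $i$-th row of $X$, viewed as a column vector, and $\norm X$ for the spectral norm. For a random variable, $\norm{Z}_2=(\E Z^2)^{1/2}$. The notation $\tO$ hides factors polylogarithmic in the dimensions and in the inverses of the small parameters.

\begin{fact}[{\cite[Theorem 4.4.5]{V}}]\label{rmt}
An $m\times n$ matrix with independent mean-zero entries in $[-1,1]$ has norm at most $C_0\sqrt{m+n}$ with probability at least $1-2e^{-(m+n)}$, for an absolute constant $C_0$.
\end{fact}

\begin{fact}\label{lip}
If $X,Y$ are symmetric and $f$ is $\Lambda$-Lipschitz on an interval containing their spectra, then $\norm{f(X)-f(Y)}_F\le\Lambda\norm{X-Y}_F$.
\end{fact}
\noindent Indeed, in terms of eigenpairs, $\norm{f(X)-f(Y)}_F^2=\sum_{a,b}(f(x_a)-f(y_b))^2\langle u_a,v_b\rangle^2$.

\begin{fact}[{Chebyshev truncation, \cite[Theorem 8.2]{Tr}}]\label{cheb}
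Let $0<\theta,\xi\le1$. Let $f:[-1,1]\to[-1,1]$ be even or odd, with an analytic extension bounded by $2$ on the strip $|\mathrm{Im}\,z|\le\theta/2$. Then $f$ is uniformly within $\xi$ of a polynomial $P:[-1,1]\to[-1,1]$ of the same parity and of degree $O(\theta^{-1}\log(2/(\theta\xi)))$.
\end{fact}

\subsection{Quantum information}

A circuit \emph{encodes} a matrix $X$ if $X$ is the block of its unitary in which the ancillas start and end in $\ket0$. It \emph{prepares} a vector $v$, with $\norm v\le1$, if on input $\ket0$ the part of its output with zero ancillas is $v$. If a circuit prepares $v$, one round of amplitude amplification prepares $(3-4\norm v^2)v$ with three uses of the circuit or its inverse.

\begin{fact}[{\cite[Corollary 18]{GSLW}}]\label{qsvt}
Let $P:[-1,1]\to[-1,1]$ be a polynomial of degree $d$. With $O(d)$ uses of an encoding of $X=\sum_l\sigma_lu_lv_l^t$, of its inverse and of gates on its ancillas, one can encode $P(X):=\sum_lP(\sigma_l)u_lv_l^t$ if $P$ is odd, and $P(\sqrt{XX^t})$ if $P$ is even.
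\end{fact}

\begin{fact}[{\cite{LC}, \cite[proof of Theorem 30]{GSLW}}]\label{amp}
For $\gamma\ge1/2$ and $0<\xi<1/2$ there is an odd polynomial $P:[-1,1]\to[-1,1]$ of degree $O(\gamma\log(2\gamma/\xi))$ such that $|P(x)-\gamma x|\le\xi\gamma|x|$ for $|x|\le1/(2\gamma)$. In particular, $|P(x)|\le2\gamma|x|$ on $[-1,1]$.
\end{fact}

\begin{fact}[Backtracking \cite{M}]\label{back}
Consider a rooted tree of bounded degree, depth $d$ and size $S$, given by procedures that compute children and test whether a node is marked. A quantum algorithm finds a marked node, or reports that there is none, with error probability $\xi$, using $\sqrt S\,\poly(d)\log(1/\xi)$ calls and other operations.
\end{fact}

As is usual, we neglect rounding in arithmetic and in rotation gates. The rotation angles we need for Fact \ref{qsvt} depend only on $m,n,k,p,\epsilon$ and are part of the circuit.

\section{A model for new recommendations}

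\subsection{The preference matrix}

Let $T\in\{0,1\}^{m\times n}$ satisfy $\norm{T-T_k}_F\le\epsilon\norm T_F$ with $0<\epsilon<1$, and let $p\le1/2$. The \emph{observed matrix} $A\in\{0,1\}^{m\times n}$ keeps each one of $T$ independently with probability $p$. Thus $A/p$ is the subsample matrix of \cite{KP}. The algorithm knows $k,\epsilon,p$.

We view $T$ and $A$ as bipartite graphs with $W$ and $w$ edges. A user or product $v$ has degree $d_v$ in $T$ and degree $r_v$ in $A$. On either side of the graph, $\mu_v=d_v/W$ is a probability distribution.

\begin{defn}
An algorithm \emph{succeeds} for user $i$ if it outputs $j$ with $T_{ij}=1$ and $A_{ij}=0$. Its \emph{failure probability} is taken over $A$, an independent user $i\sim\mu$, and its own randomness.
\end{defn}

The typical users of \cite{KP} form a set of size at least $(1-\zeta)m$ on which $d_i\ge W/((1+\gamma)m)$. If such a set exists, failure probability $3\epsilon^2$ implies failure probability at most $3\epsilon^2(1+\gamma)/(1-\zeta)$ for a uniformly random typical user. Markov's inequality then gives guarantees for most individual users.

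\subsection{The data structures}

The \emph{row structure} is that of \cite[Theorem 5.1]{KP}. Each user has a binary tree whose nodes count the ones of that row of $A$ in dyadic intervals of products. A further \emph{norm tree} holds the sums of $r_a$ over dyadic intervals of users $a$. A \emph{query} names a tree and an interval, possibly in superposition, and returns the count. In time $\polylog(mn)$ one can read an entry, map $\ket a\ket0$ to $\ket a\ket{A_a}$ with $\ket{A_a}=A_a/\sqrt{r_a}$ for nonempty rows, and encode $A/\sqrt w$ \cite[Lemma 5.3]{KP}.

The \emph{two-sided structure} consists of the row structures of $A$ and of $A^t$.

\subsection{Sampling an approximate row}

By Chebyshev's inequality,
\begin{equation}\label{rowsize}
\Pr\big[|r_i-pd_i|>pd_i/10\big]\le\sum_{i:d_i>0}\mu_i\frac{100}{pd_i}\le\frac{100m}{pW}.
\end{equation}
Outside this event $r_i\le0.55d_i$, and it is then enough to sample from a vector close to $T_i$.

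\begin{lemma}\label{sample}
Fix $i$ and $A$ with $r_i\le0.55d_i$, and let $x\in\R^n$ and $0<\eta<1$. Suppose a trial returns each $j$ with probability $\kappa x_j^2/d_i$, where $\kappa\ge\kappa_0$, and otherwise returns nothing. Run $\lceil500\kappa_0^{-1}\ln(1/\eta)\rceil$ independent trials and output the first returned $j$ with $A_{ij}=0$. This fails with probability at most $2.8\norm{x-T_i}^2/d_i+\eta^2$.
\end{lemma}

\begin{proof}
Let $x^\circ,t^\circ$ be the restrictions of $x,T_i$ to $\{j:A_{ij}=0\}$, and let $\varrho=\norm{x^\circ-t^\circ}/\norm{t^\circ}$. Since $\norm{t^\circ}^2\ge0.45d_i$, the claimed bound is at least $1.26\varrho^2+\eta^2$. This exceeds $1$ if $\varrho>0.9$.

Otherwise $\norm{x^\circ}^2\ge0.0045d_i$, so the probability of having no output is at most $\eta^2$. An output is distributed according to the squared entries of $x^\circ$. It is bad with probability equal to the squared distance from $x^\circ/\norm{x^\circ}$ to the span of the good coordinates. That span contains $t^\circ$, so this probability is at most $\sin^2\angle(x^\circ,t^\circ)\le\varrho^2$.
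\end{proof}

\section{Quantum overlaps and ridge regression}

\subsection{The overlap state}

Fix a user $i$ with $d_i>0$. For $a\ne i$ let $c_a=\langle A_a,A_i\rangle$. Given row $a$, the mean of $c_a/p$ is $(AT_i)_a$. The overlaps thus give access to $AT_i$, although $T_i$ is hidden.

\begin{lemma}\label{overlap}
There is a vector $y\in\R^m$, determined by $A$ and $i$, with
\[
\E_A\norm{y-AT_i}^2=O((m+n)d_i),
\]
such that, if $r_i>0$, the vector $b=y/(8\sqrt{wr_i})$ can be prepared from the row structure in time $\tO(p^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the states $\ket{a,j}$ with $a\ne i$ and $A_{aj}=A_{ij}=1$. The maps
\[
X:\ket a\mapsto\Pi\ket a\ket{A_a},\qquad Y:\ket a\mapsto\Pi\ket a\ket{A_i}
\]
can be encoded in time $\polylog(mn)$. Both vanish on $\ket a$ if $a=i$ or $c_a=0$, and for those $a$ we put $y_a=0$. For any other $a$, let $\ket{I_a}$ be the uniform superposition over the $c_a$ common products. Then
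\[
X\ket a=\sqrt{c_a/r_a}\,\ket a\ket{I_a},\qquad Y\ket a=\sqrt{c_a/r_i}\,\ket a\ket{I_a}.
\]
These formulas are singular value decompositions with the same singular vectors.

Take $P$ from Fact \ref{amp} with $\gamma=(8p)^{-1/2}$ and $\xi=p/(3n)$. Prepare $\sum_a\sqrt{r_a/w}\ket a$ from the norm tree and apply the diagonal matrix $P(Y)^tP(X)$. This takes time $\tO(p^{-1/2})$ and prepares $y/(8\sqrt{wr_i})$, where
\[
y_a=8\sqrt{r_ar_i}\;P\big(\sqrt{c_a/r_a}\big)P\big(\sqrt{c_a/r_i}\big).
\]

To bound the error, define for $a\ne i$
\[
e_a=c_a/p-\langle A_a,T_i\rangle,\qquad e'_a=c_a/p-\langle T_a,A_i\rangle.
\]
We have $e_a=\sum_jA_{aj}(A_{ij}/p-T_{ij})$. The terms are independent, with mean zero and variance at most $T_{aj}T_{ij}$. So $\E e_a^2\le d_i$, and in the same way $\E(e_a')^2\le d_i$.

If $c_a\le2p\min(r_a,r_i)$, both arguments of $P$ are at most $1/(2\gamma)$, and $|y_a-c_a/p|\le3\xi c_a/p\le1$. In the other case we still have $|y_a|\le4c_a/p$, and the overlap is so large that it consists mostly of noise. Indeed, if $c_a>2pr_a$ then $\langle A_a,T_i\rangle\le r_a<c_a/(2p)$, so $c_a/p\le2e_a$. Likewise, $c_a>2pr_i$ implies $c_a/p\le2e'_a$. In all cases,
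\[
|y_a-(AT_i)_a|\le11|e_a|+10|e'_a|+1.
\]
The coordinates $a\ne i$ therefore contribute $O(md_i)$ to the expected squared error. Coordinate $i$ contributes $r_i^2\le nd_i$.
\end{proof}

\subsection{Ridge regression with an expensive input state}

We next have to undo the multiplication by $A$. In the following lemma the two costs are added, which is what we need.

\begin{lemma}\label{ridge}
Let $\Lambda\ge1$, $0<\theta\le1/\Lambda$ and $0<\xi<1$ be given. Suppose $M$ is encoded in time $t_M$ and $b$ is prepared in time $t_b$. Suppose also that $\norm{b-Mu}\le\theta\Lambda$ for some $u$ with $\norm u\le\Lambda$. Let
\[
z=M^t(MM^t+\theta^2I)^{-1}b,\qquad H=1+\lceil\log_3(1/(\theta\Lambda))\rceil.
\]
In time $\tO(t_b/(\theta\Lambda)+t_M/\theta)$ one can prepare $\alpha z'$, where $\norm{z'-z}\le\xi\Lambda$ and $\alpha\ge1/(27\Lambda\sqrt H)$.
\end{lemma}

\begin{proof}
Let $J$ be the largest nonnegative integer with $3^{J+1}\theta\Lambda\le1/(2\sqrt H)$, or $J=0$ if there is none. Then $J\le H$ and
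\[
\frac1{18\sqrt H\,\theta\Lambda}\le3^J\le\frac1{\theta\Lambda}.
\]
For $0\le l\le J$ put $\theta_l=3^{J-l}\theta\le1$. Define
\[
f_0(x)=\frac{\theta_0}{\sqrt{x^2+\theta_0^2}},\qquad
f_l(x)=\frac{\sqrt{x^2+9\theta_l^2}}{3\sqrt{x^2+\theta_l^2}}\quad(1\le l\le J),\qquad
f_*(x)=\frac{x}{\sqrt{x^2+\theta^2}}.
\]
All are bounded by $1$ on $\R$. On the strip $|\mathrm{Im}\,x|\le\theta_l/2$ we have $\mathrm{Re}(x^2+\theta_l^2)\ge(\mathrm{Re}\,x)^2+3\theta_l^2/4$. Hence $f_l$ is analytic and bounded by $2$ there, and so is $f_*$ when $l=J$. Fact \ref{cheb} gives approximating polynomials $P_l,P_*$ with error $\xi'=\xi\theta\Lambda/(J+2)$ and degrees $\tO(1/\theta_l)$, $\tO(1/\theta)$.

The product $f_0\cdots f_l$ telescopes to $\theta_l/\sqrt{x^2+\theta_l^2}$. By the promise on $b$, the vector $v_l=(f_0\cdots f_l)(\sqrt{MM^t})\,b$ has norm at most $\theta_l\Lambda+\theta\Lambda$. The vector $v'_l$ defined with the polynomials is within $(l+1)\xi'$ of $v_l$, so $\norm{v'_l}\le3\theta_l\Lambda$.

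Circuit $0$ prepares $b$ and applies $P_0(\sqrt{MM^t})$. Circuit $l$ performs one round of amplitude amplification on circuit $l-1$ and then applies $P_l(\sqrt{MM^t})$. By induction it prepares $\alpha_lv'_l$, where
\[
3^l\big(1-\tfrac1{3H}\big)^l\le\alpha_l\le3^l,
\]
because the vector being amplified has norm at most $3^{l-1}\cdot3\theta_{l-1}\Lambda=3^{J+1}\theta\Lambda\le1/(2\sqrt H)$. In particular, $\alpha_J\ge\frac23\,3^J$.

Finally apply $P_*(M^t)$. Since $f_*(M^t)v_J=\theta z$, we obtain $\alpha_J\theta z'$ with $\norm{z'-z}\le(J+2)\xi'/\theta=\xi\Lambda$. The factor $\alpha=\alpha_J\theta$ has the stated size. The total time is
\[
\tO\Big(3^Jt_b+\sum_{l=0}^J3^{J-l}t_M/\theta_l\Big)=\tO\big(t_b/(\theta\Lambda)+t_M/\theta\big).\qedhere
\]
\end{proof}

\section{Quantum recommendations from the row structure}

From now on $\eta=c_1\epsilon$, for a sufficiently small absolute constant $c_1$.

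\begin{alg}[Recommendation from overlaps]\label{alg1}
The input is the row structure and a user $i$. If $r_i=0$, give up.
\begin{enumerate}
\item Run the circuit of Lemma \ref{ridge} with $M=A/\sqrt w$, the vector $b$ of Lemma \ref{overlap}, and
\[
\theta=\eta\sqrt{p/k},\qquad\Lambda=p^{-1/2},\qquad\xi=\eta/9.
\]
\item Measure all registers. If the ancillas are zero and the measured product $j$ has $A_{ij}=0$, output $j$.
\item Otherwise repeat, for at most $O(\log(mn)\log(1/\eta))$ trials.
\end{enumerate}
\end{alg}

\begin{theorem}\label{main1}
There is an absolute constant $C$ such that the following holds. Let $T\in\{0,1\}^{m\times n}$ satisfy $\norm{T-T_k}_F\le\epsilon\norm T_F$, and let $p\le1/2$ satisfy $p^2W\ge Ck(m+n)/\epsilon^4$. Then Algorithm \ref{alg1} has failure probability at most $3\epsilon^2$ and worst-case running time $O(\epsilon^{-1}\sqrt{k/p}\;\polylog(mn))$.
\end{theorem}

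\subsection{Analysis}

\paragraph{Correctness}
We choose $C$ large in terms of $c_1$. Let $\mathcal G$ be the event that
\[
pW/2\le w\le2pW,\qquad\norm{A-pT}\le C_0\sqrt{m+n},\qquad|r_i-pd_i|\le pd_i/10.
\]
Since $W\le(m+n)^2$, the hypothesis implies $m+n\ge C/\epsilon^4$. So Chebyshev's inequality, Fact \ref{rmt} and \eqref{rowsize} show that $\mathcal G$ fails with probability $O(\eta^2)$.

Put $\sigma=\theta\sqrt w$ and $e=y-AT_i$. On $\mathcal G$, the value $\sigma^2$ is within a factor $2$ of $\eta^2p^2W/k$, which is at least $Cc_1^4(m+n)/\eta^2$. Lemma \ref{overlap} therefore gives
\begin{equation}\label{noise}
\E\Big[\one_{\mathcal G}\frac{\norm e^2}{\sigma^2d_i}\Big]\le\eta^2.
\end{equation}
Hence the event $\mathcal G'=\mathcal G\cap\{\norm e\le\sigma\sqrt{d_i}\}$ also fails with probability $O(\eta^2)$.

On $\mathcal G'$, the promise of Lemma \ref{ridge} holds with $u=T_i/(8\sqrt{r_i})$. Indeed, $\norm u=\sqrt{d_i/r_i}/8\le\Lambda$ and $\norm{b-Mu}=\norm e/(8\sqrt{wr_i})\le\theta\Lambda$. Let $x=8\sqrt{r_i}\,z$ and $x'=8\sqrt{r_i}\,z'$. Then $\norm{x'-x}\le\eta\sqrt{d_i}$ and
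\begin{equation}\label{split}
x=A^t(AA^t+\sigma^2I)^{-1}y=T_i-\Psi T_i+A^t(AA^t+\sigma^2I)^{-1}e,
\end{equation}
where $\Psi=\sigma^2(A^tA+\sigma^2I)^{-1}$. As $s/(s^2+\sigma^2)\le1/(2\sigma)$ for all $s$, the last term of \eqref{split} has norm at most $\norm e/(2\sigma)$, and $\norm{A\Psi}\le\sigma/2$.

The matrix $\Psi$ has norm at most $1$ and does not depend on $i$. Under the first two conditions of $\mathcal G$,
\[
\norm{T\Psi}\le\frac{\sigma/2+C_0\sqrt{m+n}}p\le\eta\sqrt{W/k}.
\]
The matrix $T_k\Psi$ is the projection of $T\Psi$ onto $k$ left singular vectors of $T$. It follows that
\begin{equation}\label{bias}
\E_{i\sim\mu}\frac{\norm{\Psi T_i}^2}{d_i}=\frac{\norm{T_k\Psi}_F^2+\norm{(T-T_k)\Psi}_F^2}W\le\frac{k\norm{T\Psi}^2}W+\epsilon^2\le\eta^2+\epsilon^2.
\end{equation}
By \eqref{noise}, \eqref{split}, \eqref{bias} and the triangle inequality in $L^2$,
\[
\E\big[\one_{\mathcal G'}\norm{x'-T_i}^2/d_i\big]\le(\epsilon+3\eta)^2.
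\]
On $\mathcal G'$, a trial yields zero ancillas and the product $j$ with probability $\alpha^2(x'_j)^2/(64r_i)$. This equals $\kappa(x'_j)^2/d_i$ with $\kappa=\Omega(1/\log(mn))$. By Lemma \ref{sample}, the failure probability is at most $2.8(\epsilon+3\eta)^2+O(\eta^2)\le3\epsilon^2$.

\paragraph{Running time}
We have $t_b=\tO(p^{-1/2})$ and $1/(\theta\Lambda)=\sqrt k/\eta$, while $t_M=\tO(1)$ and $1/\theta=\sqrt{k/p}/\eta$. Both terms in Lemma \ref{ridge} are thus $\tO(\sqrt{k/p}/\epsilon)$. The hypothesis bounds $k$, $1/p$ and $1/\epsilon$ by $mn$, so the hidden factors are $\polylog(mn)$. This proves Theorem \ref{main1}.\qed

\section{Quantum recommendations from the two-sided structure}

At lower sampling rates most overlaps are zero, and we use longer paths. Fix $\beta>0$ and an odd integer $\nu\ge1/(3\beta)$, and put $L=3\nu+2$, which is odd. Constants in this section may depend on $\beta$. Vertices with $d_v=0$ play no role and are omitted. Define
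\[
\bar T=T/\sqrt W,\quad G=(\bar T\bar T^t)^{(L-1)/2}\bar T,\quad
h(a,j)=h(j,a)=\frac{\bar T_{aj}}{\sqrt{\mu_a\mu_j}},\quad g(a,j)=\frac{G_{aj}}{\sqrt{\mu_a\mu_j}}.
\]
Row $a$ of $\bar T$ has squared norm $\mu_a$, column $j$ has squared norm $\mu_j$, and $\norm{\bar T}\le1$. Hence
\begin{equation}\label{basic}
\norm{G_a}^2\le\mu_a,\qquad|g(a,j)|\le1,\qquad\E_{v\sim\mu}h(u,v)^2=1\ \text{ for every }u.
\end{equation}
Expanding the matrix product gives
\begin{equation}\label{paths}
g(a,j)=\E\prod_{t=1}^Lh(v_{t-1},v_t),
\end{equation}
where $v_0=a$, $v_L=j$, and the other $v_t$ are independent samples from $\mu$ on alternating sides.

The algorithm knows only the estimates $\hat d_v=r_v/p$, $\hat W=w/p$ and $\hat\mu_v=r_v/w$. It can sample from $\hat\mu$, and on each side
\begin{equation}\label{tv}
\E_A\,\mathrm{TV}(\hat\mu,\mu)\le\frac1W\sum_v\E|\hat d_v-d_v|\le\frac1W\sum_v\sqrt{d_v/p}\le\sqrt{\frac{m+n}{pW}}.
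\end{equation}

\subsection{Quantum path estimation}

\begin{lemma}\label{pathlem}
There is $c'=c'(\beta)$ with the following property. Let $0<\rho<1/2$ and $K'=(\log(mn)/\rho)^{c'}$, and suppose $pW\ge K'p^{-\beta}(m+n)$. Given $(a,j)$, a quantum algorithm computes $\hat g\in[-1,1]$ in time $O(K'p^{-1/3})$, and $\Pr[|\hat g-g(a,j)|>\rho]\le\rho$. The probability is over $A$, independent $a,j\sim\mu$, and the algorithm.
\end{lemma}

\begin{proof}
Let $\xi$ be a small constant times $\rho^2$, and set
\[
\lambda=\xi^{-2},\quad\Gamma=2+3\ln(mn),\quad R=\lceil\Gamma^L/\xi^2\rceil,\quad D=(2\Gamma)^L/\xi^3,\quad\Delta=D/p.
\]
For the interior layers $1\le t<L$, let $D_t=Dp^{-1/(3\nu)}$, except that $D_{\nu+1}=D$. Put $N_t=D_t/p$ and $\mathbf N=\prod_tN_t=D^{L-1}p^{-L}$. For large $c'$, the hypothesis gives
\begin{equation}\label{small}
N_t(m+n)/W\le(\xi/R)^2\qquad\text{for all }t.
\end{equation}

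\emph{The estimator.}
Arrange the vertices of one side cyclically by index. A \emph{marker} is a pair $z=(u,\omega)$, where $u$ is a vertex and $\omega\in[0,1]$. For a vertex $v$ on the same side, define
\[
\hat\delta(z,v)=\omega\hat d_u+\sum_{u<v'<v}\hat d_{v'}.
\]
The sum is cyclic, and runs over all other vertices if $u=v$. Define $\delta(z,v)$ in the same way from the true degrees. Geometrically, each vertex occupies an arc whose length is its degree, and we measure the forward distance from a point of the circle to the start of the arc of $v$. For uniform $\omega$, the value $\hat\delta(z,v)$ is uniform on $[0,\hat W]$ if $u\sim\hat\mu$, and $\delta(z,v)$ is uniform on $[0,W]$ if $u\sim\mu$.

In one \emph{round}, draw an independent marker $z_t$ for each interior layer, with $u\sim\hat\mu$ and uniform $\omega$. A walk $a=v_0,v_1,\dots,v_L=j$ in $A$ is \emph{admissible} if
\[
\hat\delta(z_t,v_t)\le N_t\hat d_{v_t}\ \ (0<t<L),\qquad
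\hat d_{v_t}\ge\Delta\ \ (0\le t\le L),\qquad
\hat d_{v_{t-1}}\hat d_{v_t}\le\lambda\hat W\ \ (0<t\le L).
\]
The round computes
\[
X=D^{-(L-1)}\sum_{\text{admissible walks}}\ \prod_{t=1}^L\sqrt{\hat W/(\hat d_{v_{t-1}}\hat d_{v_t})}.
\]
The output $\hat g$ is the average of $R$ rounds, clipped to $[-1,1]$.

\emph{Removing the dependence on observed degrees.}
To analyze accuracy, we draw the markers from $\mu$, independently of $A$. By \eqref{tv} and \eqref{small}, this changes probabilities by $O(\xi)$.

Let $\mathcal C$ be the event that $|\hat d(I)-d(I)|\le\xi\max(d(I),\Delta)$ for every cyclic interval $I$ on either side, where $d(I)$ and $\hat d(I)$ denote sums of degrees. By Chernoff's bound, each interval violates this with probability at most $2e^{-\xi^2D/3}$. So $\mathcal C$ fails with probability $O(\xi)$.

On $\mathcal C$ we have $\hat W=(1\pm\xi)W$ and $|\hat\delta-\delta|\le\xi(\delta+2\Delta)$. Moreover, $d_v\ge2\Delta$ implies $\hat d_v\ge\Delta$, which in turn implies $\hat d_v=(1\pm2\xi)d_v$. Define
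\[
C_t^\pm=\{v:\delta(z_t,v)\le(1\pm10\xi)N_td_v\}.
\]
Let $h^+=h$. Let $h^-(u,v)$ equal $h(u,v)$ if $d_u,d_v\ge2\Delta$ and $d_ud_v\le\lambda W/2$, and zero otherwise. For a sequence $P=(a,v_1,\dots,v_{L-1},j)$, let $h^\pm(P)$ be the product of $h^\pm$ along $P$, and let $\one_P$ indicate that $P$ is a walk in $A$. Summing over the sequences with $v_t\in C^\pm_t$, put
\[
X^\pm=\frac1{\mathbf N}\sum_Ph^\pm(P)\frac{\one_P}{p^L},\qquad Y^\pm=\frac1{\mathbf N}\sum_Ph^\pm(P).
\]
By the preceding estimates, on $\mathcal C$ every walk that contributes to $X^-$ is admissible, and every admissible walk contributes to $X^+$. The weights agree up to a factor $1\pm O(\xi)$, so
\begin{equation}\label{sandwich}
(1-O(\xi))X^-\le X\le(1+O(\xi))X^+.
\end{equation}

We need two properties of the sets $C_t^+$. First, list the members of $C^+_t$ in cyclic order from the marker. Consecutive members $v,v'$ satisfy $\delta(z_t,v')\ge\delta(z_t,v)+d_v$, and $d_v\ge\max(1,\delta(z_t,v)/(2N_t))$. Distances are at most $W$, so
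\[
|C_t^+|\le2+3N_t\ln W\le\Gamma N_t.
\]
Second, all members lie within distance $2N_t(m+n)$ of a uniform point on a circle of length $W$. Let $\mathcal D$ be the event that in each round the sets $\{a\},C_1^+,\dots,C_{L-1}^+,\{j\}$ are pairwise disjoint. By \eqref{small}, it fails with probability $O(\xi)$. It is independent of $A$.

\emph{The error from the markers.}
A vertex $v$ lies in $C_t^\pm$ with probability $(1\pm10\xi)N_t\mu_v$. Therefore $\E[Y^\pm\mid a,j]=(1\pm10\xi)^{L-1}g^\pm(a,j)$, where $g^\pm$ is defined by \eqref{paths} with $h^\pm$ in place of $h$. In particular $g^+=g$.

The quantity $\norm{h-h^-}_2^2$ is the fraction of edges of $T$ that $h^-$ discards. At most $2\Delta(m+n)$ edges touch a vertex of degree below $2\Delta$. At most $2W/\lambda$ user--product pairs have $d_ud_v>\lambda W/2$, since these products sum to $W^2$. So $\norm{h-h^-}_2=O(\xi)$. The $L^2$ norm of a kernel is the Frobenius norm of the corresponding matrix, and is submultiplicative. Replacing the $L$ factors one at a time gives $\norm{g-g^-}_2=O(\xi)$.

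Let $S=\mathbf N^{-1}\sum_Ph(P)^2$, summed over the sequences with $v_t\in C_t^+$. By \eqref{basic}, $\E S=(1+10\xi)^{L-1}=O(1)$. By Cauchy--Schwarz, $(Y^\pm)^2\le\Gamma^{L-1}S$. Given $a$ and $j$, the $R$ copies of $Y^\pm$ are independent. By the choice of $R$, their average is within $O(\xi)$ of $g$ in $L^2$.

\emph{The error from the observations.}
Fix $a$, $j$ and markers for which $\mathcal D$ holds. Each $P$ of nonzero weight is then a path in $T$ with $L$ distinct edges, so $\E_AX^\pm=Y^\pm$. Two such paths can share an edge only at the same position. If $I\subseteq\{1,\dots,L\}$ is the set of shared positions, the covariance of $\one_P/p^L$ and $\one_{P'}/p^L$ is $p^{-|I|}-1$.

Suppose $0<|I|<L$. A maximal run of $s$ shared edges has $s+1$ vertices, and at most one of them is $a$ or $j$. So $P'$ agrees with $P$ in at least $|I|$ interior layers. Since $N_t\ge D/p$, there are at most $\Gamma^{L-1}\mathbf N(p/D)^{|I|}$ such $P'$ for given $P$ and $I$. If $|I|=L$, then $P'=P$ and $p^{-L}\le\mathbf N/D$.

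For each $P$, the covariances thus sum to at most $\mathbf N(2\Gamma)^L/D$. Using $2h(P)h(P')\le h(P)^2+h(P')^2$, we get
\[
\mathrm{Var}_A(X^\pm)\le S(2\Gamma)^L/D\le\xi^2S.
\]
Hence $\norm{\one_{\mathcal D}(X^\pm-Y^\pm)}_2=O(\xi)$, and the same bound holds for the averages over rounds. With \eqref{sandwich} and $|g|\le1$, this gives $\norm{\one_{\mathcal C\cap\mathcal D}(\hat g-g)}_2=O(\xi)$. Therefore
\[
\Pr[|\hat g-g|>\rho]=O(\xi+\xi^2/\rho^2)\le\rho/2.
\]

\emph{Listing the admissible walks.}
There are few of them. On $\mathcal D$, the expected number of walks in $A$ through the sets $C_t^+$ is at most $p^L\Gamma^{L-1}\mathbf N=(\Gamma D)^{L-1}$. So, except with probability $O(\xi)$, each round has at most $R(\Gamma D)^L/\xi$ admissible walks. This also holds for the actual markers, to which we now return.

Fix $A$, $a$ and $j$. If $\hat d_a$ or $\hat d_j$ is below $\Delta$, there is nothing to list. For a step from $u$ into an interior layer $t$, call a neighbor $v$ of $u$ in $A$ a \emph{candidate} if
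\[
\hat\delta(z_t,v)\le\lambda N_t\hat W/\hat d_u.
\]
An admissible walk, read from either end, enters each interior layer at a candidate. The candidates are the neighbors of $u$ in one cyclic interval. We locate that interval in the norm tree, and then count and index the candidates in the tree of $u$, all in time $\polylog(mn)$.

The expected number of candidates is at most $r_u\cdot\lambda N_t/\hat d_u=\lambda D_t$, and different layers have independent markers. Consider the two trees of candidate walks that run to layer $\nu+1$, one from $a$ and one from $j$. Their expected sizes are $O((\lambda D)^Lp^{-1/3})$ and $O((\lambda D)^Lp^{-2/3})$. Except with probability $O(\xi)$, no round exceeds these bounds by more than a factor $R/\xi$.

Enumerate the first tree. Keep the walks that reach layer $\nu+1$ and violate no admissibility condition, and sort them by endpoint in a table that can be read in superposition. In the second tree, mark a walk if it reaches layer $\nu+1$, violates no condition, ends at an endpoint in the table, and has not yet been found. Replace each branching by a binary tree, which makes the depth $O(\log(mn))$. Apply Fact \ref{back} until no marked walk remains.

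Each marked walk is part of a different admissible walk, and joining the marked walks with the table yields all admissible walks. The time is $p^{-1/3}(\log(mn)/\rho)^{O(1)}$, with total search error $O(\xi)$. If this time is exceeded we output $0$. These events add at most $\rho/2$ to the error probability.
\end{proof}

\subsection{From paths to preferences}

The matrix $G$ has the singular vectors of $\bar T$, with each singular value raised to the power $L$. We undo the power above the threshold $\tau=\eta/\sqrt k$. Let
\[
\psi(x)=\max(x,\tau^{2L})^{-(3L-1)/(2L)},\qquad F=G\,G^tG\,\psi(G^tG),\qquad f(i,j)=\frac{F_{ij}}{\sqrt{\mu_i\mu_j}}.
\]
In $F$, a singular value $\sigma$ of $\bar T$ is replaced by $\sigma\min(1,\sigma/\tau)^{3L-1}$. In particular $F=\bar TZ\bar T$ for a matrix $Z$ of norm at most $1/\tau$. Consequently
\begin{equation}\label{Fgood}
\norm{F-\bar T}_F^2\le\sum_{\sigma<\tau}\sigma^2\le\epsilon^2+k\tau^2=\epsilon^2+\eta^2,\qquad|f(i,j)|\le1/\tau.
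\end{equation}

\begin{lemma}\label{entry}
Let $0<\zeta<1$. With $\poly(1/(\tau\zeta))$ calls to Lemma \ref{pathlem} at accuracy $\rho=1/\poly(1/(\tau\zeta))$, and as many samples from $\mu$ and further operations, one can compute $\hat f\in[-1/\tau,1/\tau]$ with $\E|\hat f-f(i,j)|\le\zeta$. The expectation is over $A$, independent $i,j\sim\mu$, and the algorithm.
\end{lemma}

\begin{proof}
Let $\Lambda=2\tau^{-5L}$. The function $\psi$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz on $\R$. The function $x\psi(x)$ is $\Lambda$-Lipschitz on $[0,\infty)$.

Sample users $a_1,\dots,a_s\sim\mu$, and let $B$ have rows $G_{a_l}/\sqrt{s\mu_{a_l}}$. Then $\E B^tB=G^tG$, and \eqref{basic} gives $\E\norm{B^tB-G^tG}_F^2\le1/s$. By Fact \ref{lip}, the matrix
\[
F'=G\,B^tB\,\psi(B^tB)=GB^t\psi(BB^t)B
\]
satisfies $\E\norm{F'-F}_F^2\le\Lambda^2/s$. Equivalently, $f'(i,j)=F'_{ij}/\sqrt{\mu_i\mu_j}$ satisfies $\norm{f'-f}_2\le\Lambda/\sqrt s$. We can write $f'(i,j)=x^t\psi(Y)y$, where
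\[
x_l=\frac{\E_{v\sim\mu}\,g(i,v)g(a_l,v)}{\sqrt s},\qquad
Y_{ll'}=\frac{\E_{v\sim\mu}\,g(a_l,v)g(a_{l'},v)}s,\qquad
y_l=\frac{g(a_l,j)}{\sqrt s}.
\]

Replace the expectations over $v$ by averages over $s$ sampled products. As $|g|\le1$, the mean squared errors of $x$ in Euclidean norm and of $Y$ in Frobenius norm are at most $1/s$. The formula now uses $(s+1)^2$ values of $g$, each at a pair with distribution $\mu\times\mu$. Estimate them by Lemma \ref{pathlem}. Except with probability $(s+1)^2\rho$, this changes $x$, $Y$ and $y$ by at most $2\rho$ each.

Throughout, $Y$ stays symmetric and $\norm x,\norm y\le1$. Let $\hat f$ be the resulting value of $x^t\psi(Y)y$, clipped to $[-1/\tau,1/\tau]$. By Fact \ref{lip} again,
\[
\E|\hat f-f|=O\big(\Lambda/\sqrt s+\Lambda\rho+s^2\rho/\tau\big).
\]
Choose $s$ as a large multiple of $(\Lambda/\zeta)^2$, and $\rho$ as a small multiple of $\zeta/(\Lambda s^2)$.
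\end{proof}

\subsection{The algorithm and its analysis}

\begin{alg}[Recommendation from paths]\label{alg2}
The input is the two-sided structure and a user $i$. Repeat the following at most $J=\lceil500\tau^{-2}\ln(1/\eta)\rceil$ times.
\begin{enumerate}
\item Draw a product $j\sim\hat\mu$.
\item Compute $\hat f$ by Lemma \ref{entry} with $\zeta=\eta^2/J$, drawing its samples from $\hat\mu$.
\item If $A_{ij}=0$, then with probability $\tau^2\hat f^2$ output $j$ and stop.
\end{enumerate}
\end{alg}

\begin{theorem}\label{main2}
For every $\beta>0$ there is a constant $c$ such that the following holds with $K=(2k\log(mn)/\epsilon)^c$. Let $T\in\{0,1\}^{m\times n}$ satisfy $\norm{T-T_k}_F\le\epsilon\norm T_F$, and let $p\le1/2$ satisfy $pW\ge Kp^{-\beta}(m+n)$. Then Algorithm \ref{alg2} has failure probability at most $3\epsilon^2$ and worst-case running time $O(Kp^{-1/3})$. It uses $O(Kp^{-1/3})$ working memory with quantum read access.
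\end{theorem}

\begin{proof}
The number of samples, the number of calls to Lemma \ref{pathlem}, and $1/\rho$ are all $\poly(k/\epsilon)$. For large $c$, that lemma applies and gives the time and memory bounds. By \eqref{tv}, drawing the samples of steps 1 and 2 from $\mu$ changes the failure probability by at most $\eta^2$.

Imagine that all $J$ products and estimates are generated in advance. Replacing $\hat f$ by $f(i,j)$ changes the failure probability by at most
\[
J\tau^2\,\E|\hat f^2-f^2|\le2J\tau\zeta\le2\eta^2.
\]
After these changes, a trial proposes $j$ and passes its random test with probability $\mu_j\tau^2f(i,j)^2=\tau^2x_j^2/d_i$, where $x=\sqrt W F_i$. By \eqref{Fgood},
\[
\E_{i\sim\mu}\norm{x-T_i}^2/d_i=\norm{F-\bar T}_F^2\le\epsilon^2+\eta^2.
\]
The probability in \eqref{rowsize} is at most $\eta^2$. Lemma \ref{sample} now bounds the total failure probability by $2.8(\epsilon^2+\eta^2)+5\eta^2\le3\epsilon^2$.
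\end{proof}

\section{Lower bounds}

The algorithms in this section may query every node of every tree, including the norm trees, and may compute freely between queries.

\subsection{The row structure}

\begin{theorem}\label{lower1}
Let $k\ge2$, $p\le1/2$ and $B=\lceil1/p\rceil$. Let $Q$ be the least power of two with $Q\ge(k+1)B$. For every $m$ and every multiple $n$ of $Q$, there is a distribution on Boolean $m\times n$ matrices of rank at most $k$, with $W\ge mn/(2k+2)$, on which success probability $2/3$ requires $\Omega(\sqrt{k/p}/\log(mn))$ quantum queries to the row structure.
\end{theorem}

For any $\epsilon$, these matrices satisfy the hypotheses of Theorem \ref{main1} once $m$ and $n$ are large enough polynomials in $k/(p\epsilon)$.

\begin{proof}
Divide the products into consecutive blocks of length $Q$. Choose uniformly random disjoint sets $C_1,\dots,C_k$, each with $B$ products in every block. Give each user an independent uniform type in $\{1,\dots,k\}$. A user of type $l$ likes exactly $C_l$. Fix the user $i$ to be served.

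We generate the observations in two stages. In the first stage, choose $k+1$ such sets $C_0,\dots,C_k$, give user $i$ the private type $0$, and give the other users random types as before. Subsample to get $A^0$, and let $S\subseteq C_0$ be the support of its row $i$.

In the second stage, choose a uniform $l\in\{1,\dots,k\}$ and a uniform block-preserving injection $\phi:S\to C_l$. In every row except $i$, exchange columns $j$ and $\phi(j)$ for all $j\in S$. Call the result $A^1$.

The matrix $A^1$ has the true distribution of observations, for the instance in which $i$ has type $l$ and $C_l$ is replaced by $(C_l\setminus\phi(S))\cup S$. To see this, note that the size of $S$ in each block has distribution $\mathrm{Bin}(B,p)$. Given these sizes and $l$, the sets $S$, $C_l\setminus\phi(S)$ and $C_{l'}$ for $l'\notin\{0,l\}$ are uniformly random disjoint sets, by symmetry within blocks. Finally, the exchange sends a $p$-subsample of $C_l$ to a $p$-subsample of its replacement.

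Let $b=\log_2(mn)+6$. A $\mathrm{Bin}(B,p)$ variable $Z$ has $\E2^Z\le e^{3/2}$. So, except with probability $1/12$, every row of $A^0$ has at most $b$ ones in every block. Fix a first stage with this property.

The second stage changes no node of the norm tree, no node of row $i$, and no node that covers whole blocks. Any other node belongs to one user $a\ne i$ and one block. It changes only if $a$ has type $l$ and $\phi(S)$ meets the ones of row $a$ in that block. This has probability at most $b^2/(kB)\le b^2p/k$.

Consider an algorithm with $q$ queries. By the hybrid argument \cite{BBBV}, its final states on $A^0$ and $A^1$ are at distance at most $2\sum_{t\le q}\sqrt{\omega_t}$. Here $\omega_t$ is the weight that query $t$ of the run on $A^0$ places on changed nodes. The expected distance is therefore at most $2qb\sqrt{p/k}$.

A successful output lies in $C_l$. The run on $A^0$ is independent of $l$, so its output lies in $C_l$ with probability at most $1/k$. Thus
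\[
2/3\le1/k+1/12+2qb\sqrt{p/k},
\]
which gives $q\ge\sqrt{k/p}/(24b)$.
\end{proof}

\subsection{Bounded polynomials supported on cycles}

For the two-sided structure, we will compare two experiments that differ only through cycles in a random graph. The next lemma bounds such a difference.

Fix a bipartite degree sequence with maximum degree at most $\Delta$ and with $N$ half-edges on each side. A perfect matching $\pi$ of the half-edges defines a multigraph. Two parallel edges count as a cycle.

\begin{lemma}\label{cycles}
Let $\Phi(\pi)=\sum_Fc_F\one[F\subseteq\pi]$, where each $F$ is a partial matching that has at most $t$ edges and contains a cycle. Suppose that $\sum_F|c_F|\le N^{O(t)}$ and that $|\Phi(\pi)|\le1$ for every $\pi$. Then, for uniform $\pi$,
\[
|\E\,\Phi(\pi)|=O\big(t^3\Delta^2\log^4N/N\big).
\]
\end{lemma}

\begin{proof}
We first partition the nonisolated vertices into small \emph{clusters}, each with equally many left and right half-edges. Give left degrees a plus sign and right degrees a minus sign. List the vertices by taking a left vertex when the running sum is at most zero, and a right vertex otherwise. The sums stay in $(-\Delta,\Delta]$ and end at zero, so some nonempty segment of at most $2\Delta$ vertices has sum zero. Remove it as a cluster and repeat. Each cluster $u$ has $s_u\le\Delta^2$ half-edges on each side, and $\sum_us_u=N$.

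For an integer $r\ge1$, color the clusters independently and uniformly with $r$ colors, and choose a uniform perfect matching within each color. Let $f(r)$ be the expectation of $\Phi$. Then $|f(r)|\le1$, and we want to bound $f(1)$.

Let $X_{uv}$ equal $r$ if clusters $u$ and $v$ have the same color, and $0$ otherwise. Suppose the edges of $F$ join clusters $u_l$ and $v_l$, for $1\le l\le b$. Exposing these edges in order gives
\begin{equation}\label{match}
\Pr[F\subseteq\pi\mid\text{colors}]=\prod_{l=1}^b\frac{X_{u_lv_l}}{N(1+\xi_l)},\qquad
1+\xi_l=\frac1N\Big(\sum_us_uX_{uu_l}-\sum_{l'<l}X_{u_{l'}u_l}\Big).
\end{equation}
The product is read as zero if one of its numerators vanishes.

For a large constant $C$, let $K=\lceil Ct\ln N\rceil$, $d=K+t$ and $R=\lfloor N/(C\Delta^2K\ln N)\rfloor$. We may assume $R\ge2d^2$, since otherwise the claim follows from $|\Phi|\le1$. In \eqref{match}, replace $\prod_l(1+\xi_l)^{-1}$ by its Taylor polynomial of total degree $K$ in the $\xi_l$. Take the expectation over colors and sum with the coefficients $c_F$. Call the result $\tilde f(r)$.

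We claim that $|\tilde f(r)-f(r)|\le1/N$ for $1\le r\le R$. By Chernoff's bound, every color has $(1\pm\frac18)N/r$ left half-edges, except with probability
\[
2r\exp\big(-N/(192r\Delta^2)\big)\le2N^{1-CK/192}.
\]
For such a coloring $|\xi_l|\le1/4$, because $rt\le N/8$. The Taylor remainder is then at most $\sum_{s>K}2^{s+t}4^{-s}=2^{t-K}$. For every coloring $|\xi_l|\le N$, so the Taylor polynomial has absolute value at most $2^{K+t}N^K$. Also $\prod_l(X_{u_lv_l}/N)\le1$. For large $C$, each $F$ thus has expected error at most $2^{t-K+1}$, and summing against $|c_F|$ proves the claim.

Next, $\tilde f(r)$ is the expectation of a polynomial of degree at most $d$ in the $X_{uv}$, whose coefficients do not depend on $r$. View a monomial as a multigraph on clusters, with loops allowed. If it has $e$ edges, $v$ vertices and $c$ components, its expectation is $r^{e-v+c}$. Every monomial includes the edges of some $F$, and identifying vertices within clusters leaves a cycle among those edges. So $1\le e-v+c\le d$. Hence $\tilde f$ is a polynomial in $r$ of degree at most $d$, with $\tilde f(0)=0$.

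Finally, $|\tilde f|\le2$ on $\{0,\dots,R\}$. Let $H$ and $H'$ be the maxima of $|\tilde f|$ and $|\tilde f'|$ on $[0,R]$. Then $H\le2+H'/2$, and Markov's inequality for polynomials gives $H'\le2d^2H/R$. So $H\le4$, and
\[
|f(1)|\le H'+1/N\le8d^2/R+1/N=O\big(t^3\Delta^2\log^4N/N\big).\qedhere
\]
\end{proof}

\subsection{The two-sided structure}

\begin{theorem}\label{lower2}
There is a constant $C$ such that the following holds. Let $p\le1/200$, let $Q\ge C\log(1/p)$ be a power of two, and let $m=n=Q\lfloor1/(100p)\rfloor$. There is a distribution on Boolean matrices of rank at most $128$, with $pW=\Theta(Q(m+n))$, on which success probability $2/3$ requires $\Omega(p^{-1/3}/Q^6)$ quantum queries to the two-sided structure.
\end{theorem}

With $Q=p^{-\beta}\polylog(1/p)$, these matrices satisfy the hypotheses of Theorem \ref{main2} for $k=128$ and $\epsilon=1/3$. The bound is then $p^{-1/3+6\beta+o(1)}$. Since $\beta$ is arbitrary, that theorem is false with any fixed exponent below $1/3$. We do not determine the best exponent for each individual $\beta$, or the best dependence on $k$ in the two-sided structure.

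\begin{proof}
\emph{The instance.}
Divide each side into $B=\lfloor1/(100p)\rfloor$ \emph{groups} of $Q$ consecutive indices. Independently in each group, assign types in $\mathbb F_2^7$ to the members, uniformly subject to each type appearing $Q/128$ times. Let $\Sigma$ be the set of the seven unit vectors, and set
\[
T_{aj}=1\iff\type(a)+\type(j)\in\Sigma.
\]
There are exactly $Z=7Q^2/128$ ones between any two opposite groups. The claims about the rank and $W$ follow.

Fix a user $i$ and an algorithm with $q$ queries. Without queries, the success probability is at most $7/128$. So $q\ge1$, and we may assume $Q^6\le p^{-1/3}$. In particular $Zp\le1$.

\emph{Reduction to a random matching.}
The observations form a multigraph on the groups, in which each edge is \emph{labeled} by its position $(a,j)$. The edge multiplicities are independent $\mathrm{Bin}(Z,p)$ variables, independent of the types. Replace them by Poisson variables of mean $Zp$. For $X\sim\mathrm{Bin}(Z,p)$, the relative entropy for one pair of groups is at most
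\[
-\frac{\E X(X-1)}{2Z}+Z\big((1-p)\ln(1-p)+p\big)\le\frac{p^2}2+\frac{Zp^3}2\le p^2.
\]
By Pinsker's inequality, the replacement costs at most $Bp\le0.01$ in total variation.

With probability at least $0.99$, all group degrees are within a factor $2$ of their mean $BZp=\Theta(Q^2)$. Fix such degrees and reveal them to the algorithm. Given the degrees, a Poisson multigraph has probability inversely proportional to the product of the factorials of its multiplicities. This is also the law of the multigraph of a uniform matching $\pi$ of the half-edges. Here the maximum degree is $\Delta\le Z=O(Q^2)$, and $N=\Theta(Q^2/p)$.

Give the algorithm an oracle that maps a half-edge to its partner and the label of the edge. A node of a norm tree that covers whole groups is already known. Every other node of the data structure is determined by the labeled edges at one group. So a query can be simulated with $2\Delta$ oracle calls, including uncomputation.

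\emph{Two experiments.}
Let $g$ be the group of $i$. Call an edge \emph{near} if it touches a neighbor of $g$. There are at most $\Delta^2$ near edges, and they include all edges at $g$. For an arbitrary matching $\pi$ we define two experiments. Each draws the types, labels the edges, runs the algorithm, and assigns a payoff to its output $j$.

In the \emph{real} experiment, each edge gets a uniform label among the pairs of members whose types sum to an element of $\Sigma$. Parallel edges get distinct labels. The payoff is the indicator of success.

In the \emph{modified} experiment, labels are independent and uniform given the types, subject to the type sum being $0$ for a near edge and lying in $\Sigma$ for any other edge. The payoff depends on the number of edges between $g$ and the group of $j$.
\begin{itemize}
\item If there is none, the payoff is $\Pr[\type(i)+\type(j)+\zeta_1+\zeta_2\in\Sigma]$, over fresh uniform $\zeta_1,\zeta_2\in\Sigma$.
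\item If there is one, the payoff is the conditional probability that $j$ is a success given the label of that edge, computed in the real experiment on the graph consisting of that edge alone.
\item If there are several, the payoff is $0$.
\end{itemize}

\emph{The experiments agree on forests.}
Let $F\subseteq\pi$ be a forest containing all near edges. In either experiment, the likelihood of given labels on $F$ is a product of one constraint per edge. A leaf group takes part in one constraint, through one member whose type is uniform. Averaging over that group gives a factor $Q^{-2}$, whatever the other types are. Removing leaves repeatedly shows that the labels on $F$ are uniform. It also shows that, given these labels, only the path from $g$ to the group of $j$ affects the law of $\type(i)+\type(j)$.

If there is no such path, this sum is uniform. Otherwise, each group on the path has an entering and a leaving member, starting with $i$ and ending with $j$. The sum then consists of independent increments. An edge contributes a uniform element of $\Sigma$, except that a near edge contributes $0$ in the modified experiment. A group contributes $0$ if its two members coincide. If they differ, it contributes an increment that takes each value with probability at most $1/127$.

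The conditional expected payoffs are therefore equal. With no path, both are $7/128$. With a path of length one, they agree by definition. On a longer path, exactly the first two edges are near, and $\zeta_1,\zeta_2$ replace their increments.

The modified payoff is always small. In the one-edge case, either the label is $(i,j)$ and the product is not new, or some group has two distinct members on the path. The payoff is then at most $7/127$. In the case with no edge, $\zeta_1+\zeta_2$ equals $0$ with probability $1/7$, and takes any other value with probability at most $2/49$. So every modified payoff is at most
\[
1/7+6\cdot2/49=19/49.
\]

\emph{Applying Lemma \ref{cycles}.}
Let $\Phi(\pi)\in[-1,1]$ be the expected real payoff minus the expected modified payoff. Expand the final state of the algorithm over all sequences of oracle questions and answers. This writes the probability of each output $j$ as a sum of $N^{O(q\Delta)}$ terms. Each term is a coefficient of modulus at most $1$ times the indicator that at most $4q\Delta$ specified labeled edges are present. We take real parts, and split each term further according to the full list of labeled near edges.

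Each term now specifies a partial matching $F$ of size at most $t=4q\Delta+\Delta^2$, together with its labels. In both experiments, the expectation of its label indicator times the payoff of $j$ is the same for all $\pi\supseteq F$, because $F$ contains all near edges. If $F$ is a forest, the two expectations cancel. Thus $\Phi$ satisfies the hypotheses of Lemma \ref{cycles}.

We have $t=O(qQ^4)$ and $\log N=O(Q)$. The success probability is therefore at most
\[
\frac{19}{49}+0.02+O\big(t^3\Delta^2\log^4N/N\big)\le0.41+O(q^3Q^{18}p).
\]
For this to reach $2/3$, we need $q=\Omega(p^{-1/3}/Q^6)$.
\end{proof}

\end{document}
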